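# When does online quantile regression forget a label?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long one label influences the kernel-based online algorithm associated with insensitive pinball losses. The algorithm is run twice on streams that differ in one label, with step sizes of order $t^{-\alpha}$ and regularization parameters of order $t^{-p}$. Suppose the kernel is analytic and its hypothesis space has dimension $d\ge2$ and contains no nonzero constants. Under standard density conditions, the two runs almost surely end up making the same decisions if and only if $\alpha+dp\le1$. For Gaussian and Matérn kernels this fails for every admissible $p>0$. With positive probability one label then changes $T^{1-\alpha+o(1)}$ of the first $T$ coefficients, which matches an upper bound valid for all bounded kernels.

**Keywords:** Quantile regression; Insensitive pinball loss; Online learning; Reproducing kernel Hilbert space; Stability; Synchronization

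## 1. Introduction

This paper concerns the influence of a single label on an online algorithm for *quantile regression* (Koenker and Bassett, 1978) and *support vector regression* (Vapnik, 1998).

Let $\rho$ be a Borel probability measure on $X\times\mathbb R$, where $X$ is a complete separable metric space. Its marginal is $\rho_X$ and its conditional distributions are $\rho_x$. For $0<\tau<1$, the value $f_{\rho,\tau}(x)$ of the *quantile regression function* is the $\tau$-quantile of $\rho_x$. It is learned from independent samples $z_t=(x_t,y_t)$ in the reproducing kernel Hilbert space $\mathcal H_K$ of a Mercer kernel $K$. We write $K_x=K(x,\cdot)$ and assume $\kappa^2=\sup_xK(x,x)<\infty$.

Building on Kivinen et al. (2004) and Ying and Zhou (2006), Hu et al. (2012) applied regularized stochastic subgradient descent to pinball losses with a shrinking insensitive zone.

**Definition 1.** The online algorithm is given by $f_1=0$ and
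$$f_{t+1}=(1-\lambda_t\eta_t)f_t-\eta_tg_tK_{x_t},\qquad 
g_t=\begin{cases}1-\tau&\text{if } f_t(x_t)-y_t>\epsilon_t,\\ -\tau&\text{if } f_t(x_t)-y_t\le-\epsilon_t,\\ 0&\text{otherwise.}\end{cases}\tag{1.1}$$
Its parameters are
$$\eta_t=\eta_1t^{-\alpha},\qquad\lambda_t=\lambda_1t^{-p},\qquad\epsilon_t=\epsilon_1t^{-\beta},$$
where $\eta_1,\lambda_1,\alpha,\beta>0$, $\ \epsilon_1,p\ge0$, $\ \eta_1\lambda_1\le1$ and $\alpha+p<1$.

The labels enter (1.1) only through the three-valued *decisions* $g_t$, and $g_t$ determines the coefficient of $K_{x_t}$ in all later iterates. So we may ask: *if one label is changed, do only finitely many decisions change?* If they do, the two outputs approach each other at the rate $\exp\{-cT^{1-\alpha-p}\}$.

For a smooth convex loss this rate holds for every bounded kernel, since each small gradient step is a contraction (Hardt et al., 2016). Stability bounds for nonsmooth losses were given by Bassily et al. (2020) and Lei and Ying (2020). The lower bounds of Bassily et al. use specially constructed losses and data, in a dimension that grows with the horizon. They do not decide the question for a fixed kernel and a fixed distribution. Recent work on online quantile regression treats error bounds and limit laws (Shen et al., 2024; Wei et al., 2026; Zhan, 2026). Zhang et al. (2025, Appendix K) observed that the scalar quantile recursion need not contract in the Wasserstein distance.

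Related effects are known in dynamics. Discontinuous systems can behave irregularly although they are locally contracting (Politi and Torcini, 2009). Gorodetski and Kleptsyn (2016) showed that random double rotations can synchronize on the circle but not on tori of higher dimension. We know of no earlier criterion for forgetting by a subgradient method.

We show that the answer depends on the series $\sum_t\eta_t\lambda_t^d$, where $d=\dim\mathcal H_K$. Informally, two runs disagree at rate $\eta_t$, and each disagreement moves their rescaled difference by a multiple of a kernel section. Regularization can remove the difference before the next disagreement only if it lands within about $\lambda_t$ of zero, which has probability about $\lambda_t^d$. With the parameters in Example 1 of Hu et al. (2012), the algorithm forgets in dimension two and remembers in every higher dimension.

The main difficulty is that disagreements are located with density proportional to the size of the current difference, so they tend to cancel it. In infinite dimensions this density has no uniform bound. We deal with this in Section 4.

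## 2. Forgetting and effects of parameters

Fix $i\in\mathbb N$. Let $y_i'$ be drawn from $\rho_{x_i}$, independently of the stream given $x_i$. Let $f_t'$ and $g_t'$ be produced by (1.1) after $y_i$ is replaced by $y_i'$.

**Definition 2.** Step $t$ is a *disagreement* if $g_t\ne g_t'$. Let $N_T$ be the number of disagreements up to step $T$, and let $\mathcal R_i=\{N_T\to\infty\}$. The algorithm *forgets* if $\mathbb P(\mathcal R_i)=0$ for all $i$. It *remembers* if $\mathbb P(\mathcal R_i)>0$ whenever $\mathbb P(g_i\neq g_i')>0$, and
$$\lim_{i\to\infty}\mathbb P(\mathcal R_i)=\lim_{i\to\infty}\mathbb P(g_i\ne g_i')=2\tau(1-\tau).\tag{2.1}$$

The runs coincide when $g_i=g_i'$. Thus (2.1) says that a late label which changes its own decision changes infinitely many others, with probability tending to one.

Our first result uses only the Lipschitz-$s$ condition of Hu et al. (2012):
$$\rho_x((u,v])\le C_\rho(v-u)^s,\qquad x\in X,\ u<v.\tag{2.2}$$

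**Theorem 1.** *Assume (2.2) with $0<s\le1$. Then $N_T=O(T^{1-\alpha s})$ almost surely, and*
$$\mathbb EN_T\le CT^{1-\alpha s},\qquad \mathbb E\|f_{T+1}-f'_{T+1}\|_K^2\le C\eta_T^{1+s}/\lambda_T,\tag{2.3}$$
*with $C$ independent of $i$ and $T$. If $s=1$ and $p=0$, the algorithm forgets.*

**Remark 1.** The general recursion for nonsmooth losses (Bassily et al., 2020) allows an increase of order $\eta_t^2$ at every step. For (1.1) it gives $O(\eta_T/\lambda_T)$, so (2.3) gains a factor $\eta_T^s$.

For vanishing regularization we make three assumptions.

- **(A1)** $X$ is a closed cube in $\mathbb R^n$, $\rho_X$ has a density bounded above and away from zero, and $K(x,x)>0$ on $X$.
- **(A2)** $f_{\rho,\tau}\in\mathcal H_K$. For some $C_\rho,c_\rho,w>0$, each $\rho_x$ has a density that is at most $C_\rho$ everywhere and at least $c_\rho$ within distance $w$ of $f_{\rho,\tau}(x)$.
- **(A3)** $0<p<\min\{\alpha,2\beta\}$.

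Condition (A3) covers all exponents for which Theorem 3 of Hu et al. (2012) gives a learning rate with $s=1$. We write $\|\cdot\|_q$ for the norm of $L^q_{\rho_X}$. We call $K$ *analytic* if it is real analytic near $X\times X$. We say it is *of Sobolev type* if it is Hölder continuous and $\mathcal H_K\supset C^N(X)$ for some $N\in\mathbb N$.

**Theorem 2.** *Assume (A1)–(A3). Let $K$ be of Sobolev type, or analytic with $\dim\mathcal H_K=\infty$. Then the algorithm remembers. Almost surely on $\mathcal R_i$,*
$$N_T=T^{1-\alpha+o(1)},\qquad \|f_T-f_T'\|_1\ge T^{-\alpha-o(1)},\qquad \frac1T\sum_{t\le T}\|f_t-f_t'\|_1=O(T^{-\alpha}).\tag{2.4}$$

Gaussian kernels are analytic. Matérn kernels, including the Laplace kernel, are of Sobolev type (Wendland, 2005, Chapter 10).

**Theorem 3.** *Assume (A1)–(A3). Let $K$ be analytic, with $2\le d=\dim\mathcal H_K<\infty$ and $1\notin\mathcal H_K$.*

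(a) *If $\alpha+dp\le1$, the algorithm forgets.*

(b) *If $\alpha+dp>1$, it remembers, and $N_T\asymp T^{1-\alpha}$ almost surely on $\mathcal R_i$.*

*If instead $1\in\mathcal H_K$, the conclusion of* (b) *holds when $\alpha+(d-1)p>1$.*

**Remark 2.** The threshold does not depend on $\tau$ or on the insensitive parameter, and the ordinary pinball loss ($\epsilon_1=0$) is included. When $1\in\mathcal H_K$, all sections $K_x$ lie in the hyperplane $\langle\cdot,1\rangle_K=1$, and our argument loses one dimension. We do not settle the range $\alpha+(d-1)p\le1$ for such finite-dimensional spaces.

The following example is verified in Section 6.

**Example 1.** Let $K(x,u)=x\cdot u$ on $X=[1,2]^d$, let $\rho_X$ be uniform, and assume (A2). Take
$$\eta_t=t^{-3/5},\qquad\lambda_t=t^{-1/5},\qquad\epsilon_t=t^{-\beta}\quad(\beta\ge2/5).\tag{2.5}$$
The algorithm forgets if $d=2$ and remembers if $d\ge3$.

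## 3. One-step iteration and localization

Let $\mathcal F_t$ be generated by $z_1,\dots,z_{t-1}$ and, if $t>i$, by $y_i'$. Positive constants $c,C$ are independent of $i$ and of time. A *large* time is one beyond a deterministic threshold, which is also independent of $i$.

We use four martingale facts, valid for any filtration (Williams, 1991; Robbins and Siegmund, 1971; Hall and Heyde, 1980).

- **(F1)** $\mathbb P(A\mid\mathcal F_t)\to\mathbf 1_A$ almost surely for $A\in\mathcal F_\infty$.
- **(F2)** If $A_t\in\mathcal F_{t+1}$, then almost surely $\sum\mathbf 1_{A_t}$ and $\sum\mathbb P(A_t\mid\mathcal F_t)$ either both converge or have asymptotically equal partial sums.
- **(F3)** If nonnegative adapted sequences satisfy $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t+U_t-V_t$, then almost surely on $\{\sum U_t<\infty\}$ the sequence $Z_t$ converges and $\sum V_t<\infty$.
- **(F4)** Averages of martingale differences bounded in $L^{3/2}$ tend to zero almost surely.

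Induction in (1.1), as in (4.5) of Hu et al. (2012), gives
$$\|f_t\|_K\le\kappa/\lambda_t,\qquad\|f_{t+1}-f_t\|_K\le2\kappa\eta_t.\tag{3.1}$$
Put $b_t=g_t-g_t'$ and, for $t\ge2$, $D_t=(f_t-f_t')/\eta_{t-1}$. Then $D_{i+1}=-b_iK_{x_i}$, $\ \|D_t\|_\infty\le Ct$, and
$$D_{t+1}=(1-\mu_t)D_t-b_tK_{x_t},\qquad 1-\mu_t=(1-\lambda_t\eta_t)\frac{\eta_{t-1}}{\eta_t}>0.\tag{3.2}$$
Since $\alpha+p<1$, there is $t_*$ with $\lambda_t\eta_t/2\le\mu_t\le\lambda_t\eta_t\le1/2$ for $t\ge t_*$.

If $t>i$ and $f_t(x_t)\ge f_t'(x_t)$, then
$$b_t=(1-\tau)\mathbf 1\{y_t+\epsilon_t\in J\}+\tau\mathbf 1\{y_t-\epsilon_t\in J\},\qquad J=[f_t'(x_t),f_t(x_t)).\tag{3.3}$$
The opposite case is symmetric. Hence a nonzero $b_t$ has the sign of $D_t(x_t)$. It belongs to $\mathcal B=\{\pm\tau,\pm(1-\tau),\pm1\}$, so $|b_t|\ge\tau_0:=\min\{\tau,1-\tau\}$. Expanding (3.2), we get for $t\ge\max\{i+1,t_*\}$
$$\|D_{t+1}\|_K^2\le(1-\mu_t)\|D_t\|_K^2-|b_t|\big(|D_t(x_t)|-\kappa^2\big).\tag{3.4}$$

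**Lemma 1.** *If (2.2) holds with $s=1$, then $\|D_t\|_1/\lambda_t\to\infty$ almost surely on $\mathcal R_i$.*

**Proof.** Put $v_u=\|D_u\|_1/\lambda_u$. Fix $A>0$ and suppose $v_t\le A$ at a large time $t>i$. Until the next disagreement, $v_{u+1}\le(1-\lambda_u\eta_u/3)v_u$, because $\lambda_u/\lambda_{u+1}=1+O(1/u)$. Along this path $\sum_{u\ge t}\lambda_u\eta_uv_u\le3A$.

By (3.3), the conditional probability of a disagreement at step $u$ of this path is at most $C\lambda_u\eta_uv_u\le1/2$. Hence $\mathbb P(\mathcal R_i^c\mid\mathcal F_t)\ge e^{-6CA}$. By (F1), almost surely on $\mathcal R_i$ this happens for only finitely many $t$. □

**Proof of Theorem 1.** At time $\max\{i+1,t_*\}$ we have $\|D_t\|_K\le C$, and at most $t_*$ disagreements have occurred. Call a disagreement from then on *narrow* if $|D_t(x_t)|\le2\kappa^2$.

By (3.4), a narrow disagreement raises $\|D_t\|_K^2$ by at most $\kappa^2$. Any other disagreement lowers it by at least $\tau_0\kappa^2$, and the remaining steps do not raise it. Therefore
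$$N_T\le C+(1+\tau_0^{-1})\,\#\{\text{narrow disagreements up to }T\}.$$
By (2.2) and (3.3), step $t$ is a narrow disagreement with conditional probability at most $C\eta_t^s$. Summation and (F2) give both bounds for $N_T$.

Inequality (3.4) also yields
$$\mathbb E\|D_{t+1}\|_K^2\le(1-\lambda_t\eta_t/2)\,\mathbb E\|D_t\|_K^2+C\eta_t^s.$$
The sequence $\eta_t^{s-1}/\lambda_t$ is nondecreasing, so induction gives $\mathbb E\|D_{t+1}\|_K^2\le C\eta_t^{s-1}/\lambda_t$. This proves (2.3).

If $s=1$ and $p=0$, the last bound is constant. Fatou's lemma gives $\liminf\|D_t\|_K<\infty$ almost surely, and Lemma 1 then gives $\mathbb P(\mathcal R_i)=0$. □

From now on we assume (A1)–(A3). Write $L_K\phi=\int\phi(x)K_x\,d\rho_X$. Since $\langle f,L_K\phi\rangle_K=\int f\phi\,d\rho_X$ and $\rho_X$ has full support, the functions $L_K\phi$ with $\phi$ bounded are dense in $\mathcal H_K$.

**Lemma 2.** *Let $U_t=\|f_t-f_{\rho,\tau}\|_K$. Then $U_t\to0$ almost surely. For each $\delta>0$ and $t>i$, on $\{U_t\le3\delta\}$ the probability $\mathbb P(\sup_{u\ge t}U_u>4\delta\mid\mathcal F_t)$ is bounded by a deterministic sequence tending to zero. The same holds for $f_t'$.*

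**Proof.** Put $e_t=f_t-f_{\rho,\tau}$, and let $F_x$ be the distribution function of $\rho_x$. Given $\mathcal F_t$ and $x_t=x$, the mean of $g_t$ is within $C_\rho\epsilon_t$ of $F_x(f_t(x))-\tau$. For $0\le\theta\le w$, condition (A2) gives
$$e_t(x)\big(F_x(f_t(x))-\tau\big)\ge c_\rho|e_t(x)|\min\{|e_t(x)|,w\}\ge c_\rho\big(\theta|e_t(x)|-\theta^2\big).$$
Choose a bounded $\phi$ with $\|f_{\rho,\tau}-L_K\phi\|_K\le\delta$. Then
$$\langle e_t,f_t\rangle_K\ge U_t^2-\delta U_t-\|\phi\|_\infty\|e_t\|_1\ge\tfrac12(U_t^2-\delta^2)-\|\phi\|_\infty\|e_t\|_1.$$
Take $\theta=(C_\rho\epsilon_t+\|\phi\|_\infty\lambda_t)/c_\rho$, so that the terms containing $\|e_t\|_1$ cancel. By (A3), $\theta^2+\eta_t=o(\lambda_t)$. For large $t$ we obtain
$$\mathbb E[U_{t+1}^2\mid\mathcal F_t]\le U_t^2-\lambda_t\eta_t(U_t^2-\delta^2)+2c_\rho\eta_t\theta^2+4\kappa^2\eta_t^2\le U_t^2-\lambda_t\eta_t(U_t^2-2\delta^2).$$
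By Jensen's inequality, $\mathbb E[U_{t+1}\mid\mathcal F_t]\le U_t-\delta\lambda_t\eta_t/2$ when $U_t\ge2\delta$. As $\sum\lambda_t\eta_t=\infty$, almost surely $U_t<2\delta$ infinitely often.

Fix a large $u$ and put $\nu_u=\delta\lambda_u/(4\kappa^2\eta_u)$. We have $|U_{t+1}-U_t|\le2\kappa\eta_t$, and $\lambda_t/\eta_t$ increases. By Hoeffding's lemma, $(e^{\nu_uU_t})_{t\ge u}$ is a supermartingale until $U_t<2\delta$. So a path with $2\delta\le U_u\le3\delta$ exceeds $4\delta$ before falling below $2\delta$ with probability at most $e^{-\delta\nu_u}$.

These bounds are summable because $\alpha>p$. The increments of $U_t$ are eventually smaller than $\delta$, so every passage from $[0,3\delta]$ to $(4\delta,\infty)$ contains such a path. A union bound gives the second assertion. The Borel–Cantelli lemma gives $\limsup U_t\le4\delta$, and $\delta$ is arbitrary. □

Call a time $t\ge\max\{i+1,t_*\}$ *good* if $\epsilon_t\le w/2$ and both $f_t$ and $f_t'$ are uniformly within $w/2$ of $f_{\rho,\tau}$. By Lemma 2, almost surely all but finitely many times are good. At a good time, (3.3) gives
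$$c\,\eta_t|D_t(x)|\le\mathbb P(b_t\ne0\mid\mathcal F_t,\ x_t=x)\le C\eta_t|D_t(x)|.\tag{3.5}$$
The upper bound holds for every $t>i$.

Finally, put $c_0=\frac{\tau_0}{2}\min_x\|K_x\|_1>0$. For $t\ge t_*$, (3.2) shows that
$$\|D_t\|_1\le c_0\ \text{ and }\ b_t\ne0\quad\Longrightarrow\quad\|D_{t+1}\|_1\ge 2c_0-\|D_t\|_1\ge c_0.\tag{3.6}$$

## 4. Small ball analysis and key estimate

In this section we show that disagreements rarely cancel each other. We compare their locations with independent points.

**Definition 3.** The *small ball function* of order $m$ is
$$Q_m(r)=\sup_{f\in\mathcal H_K,\ a_1,\dots,a_m\in\mathcal B}\ \rho_X^m\Big\{(\xi_1,\dots,\xi_m):\Big\|f-\sum_{l=1}^ma_lK_{\xi_l}\Big\|_1\le r\Big\}.$$
We say that $K$ *has exponent* $k>0$ if $Q_m(r)=O(r^k)$ for some $m$.

The key estimate is the following.

**Proposition 1.** *Let $0<a<p$. Suppose that either*

(i) *$K$ has every exponent, or*

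(ii) *$\dim\mathcal H_K<\infty$ and $K$ has an exponent $k$ with $\alpha+ak>1$.*

*For $\sigma>i$, let $\omega$ be the first $t\ge\sigma$ with $\|D_t\|_1<t^{-a}$. There is a sequence $\pi_\sigma\to0$, independent of $i$, such that on $\{\|D_\sigma\|_1\ge c_0\}$,*
$$\mathbb P\big(\omega<\infty\text{ and all times in }[\sigma,\omega)\text{ are good}\ \big|\ \mathcal F_\sigma\big)\le\pi_\sigma.$$

We prove it after two lemmas. The first supplies the exponents.

**Lemma 3.** (a) *Let $K$ be analytic. If $\mathcal H_K$ contains $u_1,\dots,u_k$ such that $1,u_1,\dots,u_k$ are linearly independent, then $K$ has exponent $k$.*

(b) *A kernel of Sobolev type has every exponent.*

**Proof.** (a) By density we may take $u_j=L_K\phi_j$ with $\phi_j$ bounded. Then $\mathbf u=(u_1,\dots,u_k)$ is analytic on an open cube containing $X$. Choose a smooth $\chi\ge0$, compactly supported in that cube, with $\chi\,dx\ge\rho_X$.

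For each unit vector $v$, the analytic function $v\cdot\mathbf u$ is nonconstant, so at every point one of its derivatives of positive order is nonzero. Van der Corput's estimate (Stein, 1993, Chapter VIII, Proposition 5) states that $\int e^{\mathrm iR\varphi}\psi\,dx=O(R^{-1/j})$ if a derivative of $\varphi$ of order $j\ge1$ is bounded away from zero on the support of the smooth cutoff $\psi$. The constant is uniform for $\varphi$ bounded in $C^{j+1}$. Compactness and a partition of unity therefore give $\zeta>0$ with
$$\Big|\int e^{\mathrm i v\cdot\mathbf u(x)}\chi(x)\,dx\Big|\le C(1+|v|)^{-\zeta},\qquad v\in\mathbb R^k.$$

For $m\zeta>k$, the image of $(\chi\,dx)^m$ under $\sum_la_l\mathbf u(\xi_l)$ has an integrable Fourier transform, hence a bounded density. Since $\int\phi_jK_\xi\,d\rho_X=u_j(\xi)$, the event in Definition 3 confines this sum to a cube of side $Cr$. Thus $Q_m(r)\le Cr^k$.

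(b) Here constants may depend on $m$. Let $\zeta$ be a Hölder exponent of $K$. Take $2m$ independent points $\xi_l,\xi_l'$ and put $F=\sum_la_l(K_{\xi_l}-K_{\xi_l'})$. The square of the probability in Definition 3 is at most $\mathbb P(\|F\|_1\le2r)$. By the reproducing property, the Hölder continuity of $F$ and (A1),
$$\|F\|_K^2\le2m\|F\|_\infty\le C\|F\|_1^{\zeta/(n+\zeta)}.$$

Suppose one of the $2m$ points is at distance at least $h\le1$ from all the others. By the closed graph theorem, a smooth bump of height one and radius $h$ at that point has $\mathcal H_K$-norm at most $Ch^{-N}$. Pairing it with $F$ gives $\|F\|_K\ge ch^N$.

Consequently, for small $r$, the inequality $\|F\|_1\le2r$ forces every point to have another within distance $h=Cr^{\theta}$, where $\theta=\zeta/(2N(n+\zeta))$. The graph of such pairs has no isolated vertex, so it contains a forest with $m$ edges. This has probability $O(h^{nm})$. Hence $Q_m(r)=O(r^{\theta nm/2})$, and $\theta$ does not depend on $m$. □

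We now describe the process between disagreements. For $t>i$, let $t^+-1$ be the first disagreement at or after $t$, with $t^+=\infty$ if there is none. The *wait from $t$* is the set of times $[t,t^+)$. During this wait, $D_u$ is a deterministic positive multiple of $D_t$.

Let $H_t$ be the sum of $\eta_u\|D_u\|_1$ over those $u$ in the wait for which $t,\dots,u$ are all good. Call the wait *regular* if $H_t\le\log^2t$ and each of its times $u$ is good and satisfies $\|D_u\|_1\ge\lambda_u$. Starting from $t_0=t$, put
$$t_{l+1}=t_l^+,\qquad Y_l=D_{t_l},\qquad \xi_{l+1}=x_{t_{l+1}-1},\qquad \Lambda=\prod_{l=0}^{m-1}\frac{|Y_l(\xi_{l+1})|}{\|Y_l\|_1},\qquad\gamma_t=\lambda_t\log^2t.$$
The $t_l$ are stopping times, and $\gamma_t$ is eventually decreasing.

**Lemma 4.** *The following hold for large $t>i$.*

(a) *$\mathbb P(H_t>h\mid\mathcal F_t)\le Ce^{-ch}$ for all $h>0$.*

(b) *If the wait from $t$ is regular, then $t^+\le2t$ and $Y_1=\theta Y_0-bK_{\xi_1}$, where $b\in\mathcal B$, $\ 0<\theta\le1$ and $(1-\theta)\|Y_0\|_1\le\gamma_t$.*

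(c) *If $Y_0\neq0$, then for every measurable $\phi\ge0$,*
$$\mathbb E[\phi(\xi_1);\text{ the wait is regular}\mid\mathcal F_t]\le C\int\phi\,\frac{|Y_0|}{\|Y_0\|_1}\,d\rho_X.$$

(d) *For $M,r>0$,*
$$\mathbb P\big(\text{the first }m\text{ waits are regular},\ \Lambda\le M,\ \|Y_m\|_1\le r\ \big|\ \mathcal F_t\big)\le C_mM\,Q_m(r+m\gamma_t).$$

**Proof.** Given $\mathcal F_t$, the possible terms of $H_t$ are deterministic, and each term at a good time is at most $w$. By (3.5), passing the good times $t,\dots,v$ without a disagreement has probability at most $\exp\{-c\sum_{u=t}^v\eta_u\|D_u\|_1\}$. This gives (a).

On a regular wait, $\sum_u\eta_u\lambda_u\le\log^2t$. The same sum over $[t,2t)$ has order $t^{1-\alpha-p}$, so $t^+\le2t$. Moreover $(1-\theta)\|Y_0\|_1=\sum_u\mu_u\|D_u\|_1\le\lambda_tH_t$. This proves (b).

By (3.5), given the past and a disagreement at a good time $u$ of the wait, $x_u$ has density at most $C|D_u|/\|D_u\|_1=C|Y_0|/\|Y_0\|_1$ with respect to $\rho_X$. Summing over $u$ gives (c).

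Applying (c) successively at $t_{m-1},\dots,t_0$ gives
$$\mathbb E[\Lambda^{-1}\mathbf 1_A(\xi_1,\dots,\xi_m);\text{ the first $m$ waits are regular}\mid\mathcal F_t]\le C^m\rho_X^m(A).$$
On the event in (d), part (b) shows that $\|Y_0-\sum_la_lK_{\xi_l}\|_1\le r+m\gamma_t$ for some $a_l\in\mathcal B$. Take $A$ to be the union of these at most $6^m$ sets of tuples, and (d) follows. □

**Proof of Proposition 1.** Put $r_t=t^{-a}$ and $q=1+a$. Note that $\lambda_t,\gamma_t=o(r_t)$. Since $Q_1(r)^j\le Q_j(jr)$ for all $j$, there is $\theta_1>0$ with $Q_1(r)=O(r^{\theta_1})$. Set
$$\vartheta=\theta_1a/q,\qquad L=\frac{2+q(a+4/\vartheta)}{a}.$$
Only now do we choose $m$. In case (i) we require $Q_m(r)=O(r^{(L+2)/a})$, and in case (ii) we require $Q_m(r)=O(r^k)$. Constants below may depend on $m$, and all times are large.

For $1\le j\le m$, let $E_j(t)$ be the event that the first $j$ waits from $t_0=t$ are regular, $\|Y_l\|_1\ge r_{t_l}$ for $l<j$, and $\|Y_j\|_1\le2r_t$.

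*Step 1: a bound propagated backward.* On $E_j(t)$ we have $t_j\le2^mt$, so
$$\|Y_j\|_q^q\le\|Y_j\|_\infty^a\|Y_j\|_1\le C.$$
The factors $\theta$ in Lemma 4(b) are at least $1/2$, so $\|Y_l\|_q\le2(\|Y_{l+1}\|_q+\kappa^2)$. Hence there is a constant $B$ with $\|Y_l\|_q\le B$ for all $l\le j$.

Let $S_l$ be the event that $\|Y_l\|_1\ge2^{-m}r_t$, $\ \|Y_l\|_q\le B$, and the wait from $t_l$ is regular. We have shown that $E_j(t)\subset S_0\cap\dots\cap S_{j-1}$.

*Step 2: one disagreement.* We claim that
$$\mathbb P\big(S_l,\ \|Y_{l+1}\|_1\le r\ \big|\ \mathcal F_{t_l}\big)\le Cr^\vartheta,\qquad r\ge2^{-m}r_t.\tag{4.1}$$
We may assume $r<c_0$. By (3.6), the event then requires $\|Y_l\|_1>c_0$. It also requires $\|Y_l-bK_{\xi_{l+1}}\|_1\le r+\gamma_t\le2r$ for some $b\in\mathcal B$. By Lemma 4(c) and Hölder's inequality, its probability is at most $C(B/c_0)(6Q_1(2r))^{a/q}$. This proves (4.1). In particular,
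$$\mathbb P(E_j(t)\mid\mathcal F_t)\le Cr_t^\vartheta,\qquad 1\le j\le m.\tag{4.2}$$

*Step 3: $m$ disagreements.* Consider case (i). Put $S=S_0\cap\dots\cap S_{m-1}$ and
$$Z=\prod_{l=0}^{m-1}|Y_l(\xi_{l+1})|^a\,\|Y_l\|_1,\qquad V=\prod_{l=1}^{m-1}\|Y_l\|_1^{-1},$$
so that $\Lambda^a=Z\,(V/\|Y_0\|_1)^q$.

By Lemma 4(c), the $l$th factor of $Z$, restricted to $S_l$, has conditional mean at most $CB^q$. By (4.1), the variable $\|Y_{l+1}\|_1^{-\vartheta/2}$, restricted to $S_l\cap\{\|Y_{l+1}\|_1\ge2^{-m}r_t\}$, also has bounded conditional mean given $\mathcal F_{t_l}$. Successive conditioning gives
$$\mathbb E[Z;S\mid\mathcal F_t]\le C,\qquad\mathbb E[V^{\vartheta/2};S\mid\mathcal F_t]\le C.$$
By Markov's inequality, $Z\le t^2$ and $V\le t^{4/\vartheta}$ on $S$, apart from an event of conditional probability at most $Ct^{-2}$. On $E_m(t)$ these bounds imply $\Lambda\le t^L$. Lemma 4(d) now gives
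$$\mathbb P(E_m(t)\mid\mathcal F_t)\le Ct^{-2}+Ct^LQ_m(3r_t)\le Ct^{-2}.$$

In case (ii), all norms on $\mathcal H_K$ are equivalent, so $\Lambda\le C$. Lemma 4(d) and Step 1 give
$$\mathbb P(E_m(t)\mid\mathcal F_t)\le Ct^{-ak}\,\mathbf 1\{\|D_t\|_q\le B\}.$$
If $\|D_t\|_q\le B$, then $\|D_{t-1}\|_1\le2(B+\kappa^2)$. From such a state, $b_{t-1}\ne0$ has conditional probability at most $C\eta_t$.

Thus in both cases there is $\zeta>1$ with
$$\mathbb P\big(b_{t-1}\ne0,\ E_m(t)\ \big|\ \mathcal F_\sigma\big)\le Ct^{-\zeta},\qquad t>\sigma.\tag{4.3}$$

*Step 4: the first fall.* Suppose the event in the proposition occurs and $H_t\le\log^2t$ for all $t\ge\sigma$. Start from $t_0=\sigma$, and let $j$ be the last index with $t_j\le\omega$. The first $j$ waits are regular.

Between $t_j$ and $\omega$ the $L^1$-norm decreases by at most $\lambda_{t_j}H_{t_j}\le\gamma_{t_j}$, so $\|Y_j\|_1\le2r_{t_j}$. In particular $j\ge1$, since $2r_\sigma<c_0$. If $j\le m$, then $E_j(\sigma)$ occurs. If $j>m$, then the event in (4.3) occurs for $t=t_{j-m}$. By (4.2), (4.3) and Lemma 4(a), for large $\sigma$ we may take
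$$\pi_\sigma=C\sigma^{-a\vartheta}+C\sum_{t\ge\sigma}\big(t^{-\zeta}+e^{-c\log^2t}\big).\qquad\square$$

## 5. Counting disagreements

We first turn Proposition 1 into a statement about the events $\mathcal R_i$.

**Lemma 5.** *Under the conditions of Proposition 1, the algorithm remembers. Almost surely on $\mathcal R_i$, $\|D_t\|_1\ge t^{-a}$ for all but finitely many $t$.*

**Proof.** Given $\mathcal F_i$ and $x_i$, the decisions $g_i,g_i'$ are independent and identically distributed. By Lemma 2, their probabilities of taking the values $1-\tau,\,0,\,-\tau$ tend to $\tau,\,0,\,1-\tau$. So $\mathbb P(g_i\ne g_i')\to2\tau(1-\tau)$.

Off $\mathcal R_i$, the function $D_t$ decays faster than any power of $t$. Hence $\omega=\infty$ implies $\mathcal R_i$. When $g_i\ne g_i'$ we have $\|D_{i+1}\|_1\ge2c_0$, so
$$\mathbb P(\{g_i\ne g_i'\}\setminus\mathcal R_i)\le\pi_{i+1}+\mathbb P(\text{some }t>i\text{ is not good}).$$
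For every $i$, the sequence $(f_t')$ has the same law as $(f_t)$. The last term therefore tends to zero by Lemma 2, which proves (2.1).

Now fix $i$ with $\mathbb P(g_i\ne g_i')>0$. Since $Q_1(0)=0$, almost surely on $\{g_i\neq g_i'\}$ we have $D_t\ne0$ for all $t>i$. Put $\delta=w/(8\kappa)$. For every sufficiently late $t$, with positive probability $D_t\ne0$ and both runs are within $2\delta$ of $f_{\rho,\tau}$ in $\mathcal H_K$.

By (3.5) and (3.6), for $\sigma=t$ or $\sigma=t+1$ there is then a positive probability that $\|D_\sigma\|_1\ge c_0$ and both runs are within $3\delta$. From such a state, Lemma 2 and Proposition 1 give $\omega=\infty$ with conditional probability $1-o(1)$. Thus $\mathbb P(\mathcal R_i)>0$.

For the last assertion, choose $\sigma>i$ so large that $\pi_t\le1/2$ and $t^{-a}<c_0$ for $t\ge\sigma$. On $\mathcal R_i$, each fall below $t^{-a}$ is followed by a disagreement, which restores $\|D_t\|_1\ge c_0$ by (3.6). Apply Proposition 1 at these stopping times. The probability of $j+1$ successive falls, with all times from $\sigma$ good, is at most $2^{-j}$. Let $j\to\infty$ and then $\sigma\to\infty$. □

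**Proof of Theorem 2.** By Lemma 3, $K$ has every exponent. So Lemma 5 applies for all $a\in(0,p)$. It shows that the algorithm remembers and gives the middle assertion of (2.4). By (3.5) and (F2), almost surely on $\mathcal R_i$,
$$N_T\asymp\sum_{t\le T}\|f_t-f_t'\|_1.$$
The other two assertions follow from this and Theorem 1. □

The critical case $\alpha+dp=1$ of Theorem 3 requires the exact order of $N_T$.

**Lemma 6.** *If $\dim\mathcal H_K<\infty$ and $K$ has exponent $2$, then $N_T\asymp T^{1-\alpha}$ almost surely on $\mathcal R_i$.*

**Proof.** The upper bound is in Theorem 1. For the lower bound, choose $m$ with $Q_m(r)=O(r^2)$ and start the sequence $t_l$ at a large time $t_0>i$. For $l\ge m$, let $W_l=\sum_{t_l\le u<t_{l+1}}\eta_u$ if the waits from $t_{l-m},\dots,t_l$ are all regular, and let $W_l=0$ otherwise.

Write $t=t_{l-m}$. As $\Lambda\le C$, Lemma 4(d) gives
$$\mathbb P\big(\text{the first $m$ waits from $t$ are regular},\ \|Y_l\|_1\le r\ \big|\ \mathcal F_t\big)\le C(r+\gamma_t)^2.$$
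If $W_l\ne0$, then $\|D_u\|_1\ge M_l:=\max\{\|Y_l\|_1-\gamma_t,\ c\lambda_t\}$ throughout the wait from $t_l$. So $W_l\le H_{t_l}/M_l$. We apply Lemma 4(a) at $t_l$ and separate the cases $\|Y_l\|_1\le2\gamma_t$ and $\|Y_l\|_1>2\gamma_t$. This gives
$$\mathbb E\big[W_l^{3/2}\mid\mathcal F_{t_{l-m}}\big]\le C\big(\gamma_t^2\lambda_t^{-3/2}+1\big)\le C.$$

The variable $W_l$ is $\mathcal F_{t_{l+1}}$-measurable. Applying (F4) along each residue class of $l$ modulo $m+1$, we get $\sum_{l\le j}W_l=O(j)$ almost surely. By Lemmas 1, 2 and 4(a), almost surely on $\mathcal R_i$ all but finitely many waits are regular. Since $T<t_{N_T+1}$, it follows that $\sum_{u\le T}\eta_u=O(N_T)$ there. □

It remains to show that the difference can be steered close to zero. Put $\bar b=\tau$ if $\epsilon_1>0$ and $\beta\le\alpha$, and $\bar b=1$ otherwise. In (3.3), the labels for which only the second indicator equals one form an interval of length $\min\{|J|,2\epsilon_t\}$. Those for which both equal one form an interval of length $(|J|-2\epsilon_t)_+$. Hence, for each $\delta>0$, at large good times
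$$\mathbb P(|b_t|=\bar b\mid\mathcal F_t,\ x_t=x)\ge c_\delta\eta_t\qquad\text{if }|D_t(x)|\ge\delta.\tag{5.1}$$

A *move* at an interior point $\xi$ of $X$ with $D(\xi)\ne0$ replaces $D\in\mathcal H_K$ by $D-\bar b\,\mathrm{sgn}(D(\xi))K_\xi$. A sequence of moves with signs $s_l$ is *nondegenerate* if the map $(\xi_1,\dots,\xi_m)\mapsto\sum_ls_lK_{\xi_l}$ has a surjective differential at its locations.

**Lemma 7.** *Let $K$ be analytic, with $2\le d=\dim\mathcal H_K<\infty$ and $1\notin\mathcal H_K$.*

(a) *Every nonzero $D\in\mathcal H_K$ is carried to $0$ by a nondegenerate sequence of moves.*

(b) *Let $\mathcal A\subset\mathcal H_K\setminus\{0\}$ be compact and $h=w/(16\kappa^2)$. For large $\sigma>i$, let $\sigma'$ be the first time with $\sum_{\sigma\le u<\sigma'}\eta_u\ge h$. If $D_\sigma\in\mathcal A$ and both runs are uniformly within $w/4$ of $f_{\rho,\tau}$ at time $\sigma$, then*
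$$\mathbb P\big(\|D_{\sigma'}\|_1\le C\lambda_{\sigma'}\mid\mathcal F_\sigma\big)\ge c\lambda_\sigma^d,$$
*where $c$ and $C$ may depend on $\mathcal A$.*

**Proof.** (a) Let
$$\mathcal U=\{D:\ 0<|D(x)|<\bar bK(x,x)\text{ for some }x\in X\}.$$
This set is open, is stable under multiplication by numbers in $(0,1]$, and contains a punctured ball about $0$. Since $d\ge2$, it is connected. Since $X$ is connected, a nonzero $D\notin\mathcal U$ has constant sign and satisfies $|D(x)|\ge\bar bK(x,x)$ everywhere.

Fix $D\in\mathcal U$, and let $O$ be the nonempty open set of interior points where the defining inequalities hold. The partial derivatives $\partial_jK_x$ with $x\in O$ span $\mathcal H_K$. Indeed, a function orthogonal to all of them has zero gradient on $O$. It is then constant by analyticity, hence zero. Choose a basis $\partial_{j_l}K_{\xi_l}$, $1\le l\le d$, with $\xi_l\in O$.

Start from any function near $D$. For $l=1,\dots,d$, move at $\xi_l$ and then at $\xi_l+v_l\mathbf e_{j_l}$, where $\mathbf e_j$ is the $j$th coordinate vector and $v_l$ is small. Because $\xi_l\in O$, the two moves have opposite signs. The total displacement is
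$$\bar b\sum_{l=1}^d\mathrm{sgn}(D(\xi_l))\big(K_{\xi_l+v_l\mathbf e_{j_l}}-K_{\xi_l}\big),$$
which is a local diffeomorphism of $v$ at $0$. Thus any two points in a small neighborhood of $D$ are joined by a nondegenerate sequence. Adding further moves preserves nondegeneracy, so by connectedness any two points of $\mathcal U$ are joined in this way.

There is an interior $\xi$ with $\bar bK_\xi\in\mathcal U$. Otherwise $K(\xi,x)\ge K(x,x)$ for all interior $\xi,x$. This would give $\|K_x-K_\xi\|_K^2\le0$, contrary to $d\ge2$. One move carries $\bar bK_\xi$ to $0$, which proves (a) for $D\in\mathcal U$.

From a nonzero $D\notin\mathcal U$, every move lowers $\|D\|_K^2$ by at least $\bar b^2\min_xK(x,x)$. The move can be chosen so as not to end at $0$. Finitely many such moves therefore lead into $\mathcal U$.

(b) By (a), the submersion theorem and compactness, there are $m_0,\delta,c,r_0>0$ with the following property. For $D\in\mathcal A$ and $0<r\le r_0$, there are $m\le m_0$ and $E\subset X^m$ with $\rho_X^m(E)\ge cr^d$ such that the moves at any tuple of $E$ carry $D$ to within $r$ of $0$. In addition, at each of these moves the current function has modulus at least $2\delta$ at the location used. Take $D=D_\sigma$ and $r=\lambda_\sigma$.

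For large $\sigma$ we have $\sum_{\sigma\le u<\sigma'}\eta_u\le2h$ and $\sigma'\le2\sigma$. By (3.1), every time in $[\sigma,\sigma')$ is good. For $u_1<\dots<u_m$ in this interval, consider the event that these are its only disagreements, that all have size $\bar b$, and that $(x_{u_1},\dots,x_{u_m})\in E$.

Along such a history, induction in (3.2) shows that $D_u$ stays bounded and within $C\sum_u\mu_u\le C\lambda_\sigma$ of the function obtained from the moves made so far. So the signs agree with those of the moves, (5.1) applies at each $u_l$, and $\|D_{\sigma'}\|_1\le C\lambda_{\sigma'}$. By successive conditioning, the event has probability at least
$$\rho_X^m(E)\prod_{l=1}^m(c_\delta\eta_{u_l})\prod_{\sigma\le u<\sigma'}(1-C\eta_u)\ge c\lambda_\sigma^d\prod_{l=1}^m\eta_{u_l}.$$
These events are disjoint, and $\sum_{u_1<\dots<u_m}\prod_l\eta_{u_l}\ge(h-m\eta_\sigma)^m/m!\ge c$. This proves (b). □

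**Proof of Theorem 3.** By Lemma 3, $K$ has exponent $k=d$ if $1\notin\mathcal H_K$, and $k=d-1$ otherwise. If $\alpha+kp>1$, then $k\ge2$ and we can choose $a\in(0,p)$ with $\alpha+ak>1$. Lemmas 5 and 6 give (b) and the final assertion.

To prove (a), put $\Phi(D)=(1-\|D\|_1/c_0)_+$. Let $t$ be a large good time and write $v=\|D_t\|_1$. By (3.4) and (3.5),
$$\mathbb E[\|D_{t+1}\|_K^2\mid\mathcal F_t]-\|D_t\|_K^2\le\eta_t(Cv-cv^2).$$
A step without a disagreement raises $\Phi$ by at most $\mu_tv/c_0=o(\eta_t)v$. A disagreement raises it by at most $1$. When $v<c_0/2$, a disagreement lowers it by at least $1/2$, by (3.6). So the conditional mean increment of $\Phi$ is always at most $C\eta_tv$, and it is at most $-c\eta_tv$ when $v<c_0/2$.

Choose first $M$ and then $R$ sufficiently large, and put
$$\Psi_t=\|D_t\|_K^2+M\Phi(D_t),\qquad\mathcal A=\{D:\ c_0/2\le\|D\|_1\le R\}.$$
At large good times we then have
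$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t-\eta_t\|D_t\|_1+C\eta_t\mathbf 1\{D_t\in\mathcal A\}.\tag{5.2}$$

Let $\sigma_1$ be the first time at which the hypotheses of Lemma 7(b) hold for this $\mathcal A$. Let $\sigma_{j+1}$ be the first such time at or after $\sigma_j'$. By Lemma 1, almost surely on $\mathcal R_i$ only finitely many of the events in Lemma 7(b) occur at these times. By (F2), $\sum_j\lambda_{\sigma_j}^d<\infty$ there.

By Lemma 2, all but finitely many $t$ with $D_t\in\mathcal A$ lie in one of the intervals $[\sigma_j,\sigma_j')$. The step sizes in each interval sum to at most $2h$. Hence
$$\sum_t\eta_t\lambda_t^d\,\mathbf 1\{D_t\in\mathcal A\}<\infty\qquad\text{almost surely on }\mathcal R_i.$$

Multiply (5.2) by $\lambda_t^d$ and apply (F3) to $\lambda_t^d\Psi_t$. The times that are not large and good contribute only finitely many extra terms. We obtain $\sum_t\eta_t\lambda_t^d\|D_t\|_1<\infty$ on $\mathcal R_i$. By (3.5) and (F3) again,
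$$\sum_t\lambda_t^d\,\mathbf 1\{b_t\ne0\}<\infty\qquad\text{almost surely on }\mathcal R_i.$$

On the other hand, this sum equals $\sum_tN_t(\lambda_t^d-\lambda_{t+1}^d)$. By Lemma 6, on $\mathcal R_i$ its terms are eventually of order $t^{-\alpha-dp}$. It therefore diverges when $\alpha+dp\le1$, and so $\mathbb P(\mathcal R_i)=0$. □

## 6. Examples

We first verify the example of Section 2.

**Proof of Example 1.** The kernel is analytic and $K(x,x)\ge d$. The space $\mathcal H_K$ consists of the linear forms, so it has dimension $d$ and does not contain $1$. The parameters (2.5) satisfy (A3). Finally, $\alpha+dp=(3+d)/5\le1$ exactly when $d\le2$. Theorem 3 gives the conclusion. □

Our second example compares (1.1) with least squares regression in the model used by Hu et al. (2012) for their simulation.

**Example 2.** In that model, $\rho_X$ is uniform on $[0,1]^{10}$ and $K$ is Gaussian. The labels are the values of a function in $\mathcal H_K$ plus uniform noise on $[-1/2,1/2]$. Take $\tau=1/2$ and the parameters (2.5), so that (A1)–(A3) hold.

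By Theorem 2, redrawing the $i$th label changes infinitely many decisions with probability tending to $1/2$ as $i\to\infty$. When it does, almost surely
$$N_T=T^{2/5+o(1)},\qquad\|f_T-f_T'\|_{L^2_{\rho_X}}\ge T^{-3/5-o(1)}.$$

Now use the least squares loss with the same $\eta_t$ and $\lambda_t$. After step $i$, the difference of the two runs is multiplied by the operator $(1-\lambda_t\eta_t)I-\eta_tK_{x_t}\otimes K_{x_t}$, whose norm is eventually at most $1-t^{-4/5}$. The influence of the same label is then $O(e^{-5T^{1/5}})$.
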